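# Finite Regret and Bounded Orbits in Alternating Play: The Step-Size Threshold Is the Price of Quadratic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unconstrained bilinear zero-sum games, alternating gradient descent-ascent with step-size $\eta$ has regret at most $s^2/\eta$ against any strategy at distance $s$ from its starting point, whatever the opponent does. Its orbits are bounded when $\eta\|A\|<2$. We show that the regret bound alone forces this restriction. In every scalar game with $\eta\|A\|>2$, there is an open set of initial strategies from which *any* two algorithms obeying the bound diverge, at least at the exponential rate of gradient descent. The restriction disappears once the bound is multiplied by any positive, nondecreasing, unbounded function of $s$. We give an explicit uncoupled rule that attains such a bound against every opponent. In self-play it has bounded orbits in every unconstrained bilinear zero-sum game, and the midpoint of consecutive strategies converges to an equilibrium. For regret bounds proportional to $s^{p_1}$ and $s^{p_2}$, with $p_i>1$, bounded orbits in all these games are possible exactly when $1/p_1+1/p_2<1$.

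| Regret bound of both agents | Largest $L$ such that play can be kept bounded whenever $\lVert A\rVert<L$ |
|---|---|
| $o(s^2)$ | $0$ |
| $s^2/\eta$ | $2/\eta$ |
| $s^2h(s)$, with $h$ positive, nondecreasing and unbounded | $\infty$ |

## 1 Introduction

A learning algorithm in a game has two jobs. It should protect its user against an arbitrary opponent, and it should behave predictably when the opponent is also learning. In continuous time, regularized learning does both: its regret is bounded, and it cycles in zero-sum games with an interior equilibrium (Mertikopoulos et al., 2018). With simultaneous discrete updates, the strategies instead move away from equilibrium (Bailey and Piliouras, 2018).

Bailey, Gidel and Piliouras (2019) recovered both properties in unconstrained games by letting the agents take turns. Their two guarantees have different scopes. The regret bound holds for every step-size, and it improves as the step-size grows. Boundedness, also established by Gidel et al. (2019), needs step-sizes that are small relative to the payoff matrix, which the agents do not know.

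Later work has greatly extended the benefits of alternation on bounded strategy sets. This includes self-play guarantees for mirror descent (Wibisono et al., 2022; Katona et al., 2024; Nan and Kroer, 2026) and for projected gradient descent (Nan et al., 2026). It also includes guarantees against adversaries (Cevher et al., 2023), which now reach constant regret for the experts problem (Tao and Zheng, 2026; Zhang, 2026).

In the unconstrained setting, Bailey (2021) argues that large step-sizes serve the individual agent, while his convergence results require small ones. Xue and Bailey (2026) remove the restriction with the implicit midpoint method, whose update couples the agents' next strategies. Adaptive optimistic methods also need no tuning, but their adversarial regret bounds grow with the horizon (Hsieh et al., 2021).

Is the step-size restriction a defect of gradient descent? Could agents with more memory, or even with full knowledge of the game, keep the same regret bound and remain stable in more games? If not, how much regret must they give up?

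### Our Contributions

We study regret bounds $R(s)$ that, like the bound of Bailey et al., depend only on the distance $s$ from the initial strategy to the comparator. Suppose that $R_i(s)/s^2$ is bounded away from zero and tends to $H_i\in(0,\infty]$. We prove that the best stability threshold over all algorithms with these guarantees is exactly
$$\|A\|=2\sqrt{H_1H_2}$$
(Corollary 13).

For the positive direction, we introduce a version of gradient descent whose step-size tapers off as the accumulated gradient grows. A correction term keeps its regret finite against every opponent (Theorem 6). When the step-size tapers to zero, its self-play is bounded in every unconstrained bilinear zero-sum game, with no tuning (Theorem 8). Time averages converge at rate $O(1/T)$, and with a damping term the average of just two consecutive strategies converges (Theorem 9). No rules with finite regret bounds of this kind make the strategies themselves converge in all games (Proposition 10).

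For the negative direction, we assume nothing about how strategies are computed. In scalar games above the threshold, the regret inequalities force exponential growth from suitable initial strategies, and gradient descent has the smallest possible exponent (Theorem 12). The threshold is unchanged if the bound includes an additive term $o(G^2)$, where $G$ is the largest gradient observed (Proposition 15). Finally, we determine which pairs of power-law bounds are compatible with bounded play (Theorem 17).

Our construction uses special functions of Burkholder (1991) and the technique of integrating them over scales (see Osękowski, 2012). Foster et al. (2017) brought Burkholder's functions to online learning, for adaptive bounds on standard regret. The passage from lower bounds on gain to unconstrained regret bounds is also standard (McMahan and Orabona, 2014). We prove every property of these tools that we need.

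## 2 Preliminaries

Agent $i\in\{1,2\}$ chooses $x_i\in\mathbb R^{k_i}$. Agent 2 pays agent 1 the amount $\langle x_1,Ax_2\rangle$. The equilibria are the pairs with $A^\intercal x_1=0$ and $Ax_2=0$. Vector norms are Euclidean, and $\|A\|$ is the operator norm. We write $\widehat v=v/\|v\|$, with $\widehat 0=0$.

### 2.1 Alternating Play

From initial strategies $(x_1^0,x_2^0)$, the agents move in turn. Agent $i$ chooses $x_i^{t+1}$ after observing the gradient
$$g_1^t=Ax_2^t,\qquad g_2^t=-A^\intercal x_1^{t+1}.$$
We drop the index $i$ when discussing one agent. A *rule* specifies, in each dimension, $x^{t+1}$ as a function of $x^0,g^0,\dots,g^t$. Rules are thus uncoupled. Let $S^t=\sum_{k<t}g^k$, with $S^{-1}=S^0=0$. Alternating gradient descent is the rule
$$x^{t+1}=x^0+\eta S^{t+1}.\tag{AltGD}$$
In all the rules we construct, $x^t-x^0$ depends only on the gradients. They therefore do not exploit the fact that the origin is an equilibrium.

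### 2.2 Regret

We use the accounting of Bailey et al. (2019), in which each gradient is faced once before and once after the agent's move. Utility and regret after $T$ moves are
$$U^T=\sum_{t<T}\langle x^t+x^{t+1},g^t\rangle,\qquad \mathrm{Reg}^T(u)=2\langle u,S^T\rangle-U^T.$$
The *gain* over the initial strategy is $W^T=U^T-2\langle x^0,S^T\rangle$, so
$$\mathrm{Reg}^T(u)=2\langle u-x^0,S^T\rangle-W^T.\tag{1}$$

A *regret bound* is a nondecreasing function $R:[0,\infty)\to[0,\infty)$. A rule *guarantees* $R$ if $\mathrm{Reg}^T(u)\le R(\|u-x^0\|)$ for all $x^0$, $u$, $T$ and all gradient sequences.

**Definition 1 (Stability range).** $L(R_1,R_2)$ is the supremum of those $L\ge0$ for which some rules guaranteeing $R_1$ and $R_2$ produce bounded play, from all initial strategies, in all games with $\|A\|<L$. An empty supremum is $0$.

Bailey et al. show that (AltGD) guarantees $s^2/\eta$ and has bounded orbits when $\sqrt{\eta_1\eta_2}\,\|A\|<2$. Hence $L(s^2/\eta_1,s^2/\eta_2)\ge2/\sqrt{\eta_1\eta_2}$. Their statement includes the endpoint, but there the scalar update has a nontrivial Jordan block, so we use the strict inequality.

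### 2.3 Energy: Why Regret and Stability Interact

Small regret alone is easy to obtain in this model. After seeing $g^t\ne0$, an agent can raise her utility as much as she likes by moving far along $g^t$. In self-play, however, the utilities telescope:
$$\begin{aligned}U_1^T+U_2^T&=\langle x_1^0,Ax_2^0\rangle-\langle x_1^T,Ax_2^T\rangle,\\ U_1^{T+1}+U_2^T&=\langle x_1^0,Ax_2^0\rangle+\langle x_1^{T+1},Ax_2^T\rangle.\end{aligned}\tag{2}$$
If the agents obey the bounds $R_1$ and $R_2$, then for all $u_1,u_2$,
$$2\langle u_1,S_1^T\rangle+2\langle u_2,S_2^T\rangle+\langle x_1^T,Ax_2^T\rangle\le\langle x_1^0,Ax_2^0\rangle+\sum_iR_i(\|u_i-x_i^0\|).\tag{3}$$
For arbitrary algorithms, this inequality plays the role of the conserved energy of (AltGD).

## 3 Bounded Regret with a Tapered Step-Size

The strategy $x^t$ is chosen with knowledge of $S^t$, and it is paid against $g^{t-1}+g^t=S^{t+1}-S^{t-1}$. This suggests tracking a function of two consecutive sums, one of which changes at a time.

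**Definition 2 (Potential).** A *potential* is a pair $(V,F)$, with $V$ real-valued and $F$ vector-valued, such that $V(P,Q)=V(Q,P)$, $V(0,0)=0$, $F(0,0)=0$, and
$$V(P',Q)\le V(P,Q)+\langle F(P,Q),P'-P\rangle\quad\text{for all }P,P',Q.\tag{4}$$
Its rule is $x^t=x^0+F(S^{t-1},S^t)$. Its *energy* is
$$\Lambda(P,Q)=V(P,Q)+\langle F(P,Q),Q-P\rangle.$$

Nonnegative combinations of potentials are potentials. Taking $P'=Q$ in (4) gives $\Lambda(P,Q)\ge V(Q,Q)$. Our first lemma says that the gain always covers the energy.

**Lemma 3.** *Under the rule of a potential,*
$$W^T=\Lambda(S^{T-1},S^T)+\sum_{t<T}D^t,$$
*where $D^t\ge0$ is the slack in (4) at $(P,Q,P')=(S^{t-1},S^t,S^{t+1})$.*

*Proof.* Let $d^t=x^t-x^0$. Collecting the terms that contain each $d^t$ gives
$$W^T=\sum_{t<T}\langle d^t,S^{t+1}-S^{t-1}\rangle+\langle d^T,S^T-S^{T-1}\rangle.$$
By symmetry of $V$, the $t$-th summand equals $V(S^t,S^{t+1})-V(S^{t-1},S^t)+D^t$. The sum telescopes. ∎

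Gradient descent comes from $V=\eta\langle P,Q\rangle$ and $F=\eta Q$. Burkholder's weak-type function is a truncation of this potential. Define the *amplitude*
$$r(P,Q)=\tfrac12\big(\|P+Q\|+\|P-Q\|\big)\ \ge\ \max\{\|P\|,\|Q\|\}.$$

**Lemma 4.** *For each $\rho\in(0,\infty]$, the pair*
$$(V_\rho,F_\rho)=\begin{cases}\big(\langle P,Q\rangle,\ Q\big)&\text{if }r(P,Q)<\rho,\\ \big(\rho^2-\rho\|Q-P\|,\ \rho\,\widehat{Q-P}\big)&\text{otherwise}\end{cases}$$
*is a potential. It satisfies $\|F_\rho\|\le\min\{r,\rho\}$, $\Lambda_\rho\ge\|F_\rho\|^2$ and $\Lambda_\rho\ge\min\{\|Q\|,\rho\}^2$.*

*Proof.* Symmetry, the values at the origin and the case $\rho=\infty$ are immediate. Fix $Q$ and $\rho<\infty$. Both formulas for $V_\rho$ are concave in $P$, and each has the corresponding $F_\rho$ as a supergradient.

If $\|Q\|\ge\rho$, the second formula applies for every $P$, and (4) follows. If $\|Q\|<\rho$, put $\xi=\|P+Q\|/2$ and $\zeta=\|P-Q\|/2$. The first formula minus the second is
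$$\xi^2-(\rho-\zeta)^2=(r-\rho)(\rho+\xi-\zeta).$$
The last factor is positive, because $\zeta-\xi\le\|Q\|$. So $V_\rho(\cdot,Q)$ is the minimum of the two formulas. A supergradient of the active formula is a supergradient of the minimum, which proves (4).

Finally, $\Lambda_\rho=\|Q\|^2$ when $r<\rho$, and $\Lambda_\rho=\rho^2$ otherwise. The three inequalities follow. ∎

We now mix these potentials over $\rho$. A *taper* is a continuous nonincreasing function $\eta:(0,\infty)\to(0,\infty)$ such that $\psi(r)=\int_0^r\eta$ is finite and $r\eta(r)\to\infty$ as $r\to\infty$. Given a taper and a damping constant $\beta\ge0$, put $r=r(S^t,S^{t+1})$ and play
$$x^{t+1}=x^0+\eta(r)S^{t+1}+\big(\psi(r)-r\eta(r)\big)\widehat{g^t}+\frac{\beta g^t}{\sqrt{1+\|g^t\|^2}}.\tag{TaperedGD}$$
If $r=0$, play $x^0$. With constant $\eta$ and $\beta=0$, this is (AltGD).

**Lemma 5.** *Against any opponent, (TaperedGD) satisfies the following for all $T\ge0$ and $K>0$.*

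*(a) $W^T\ge\eta(\|S^T\|)\|S^T\|^2$, where the right side is $0$ if $S^T=0$.*

*(b) $\|x^T-x^0\|\le\beta+\psi(K)+\sqrt{\eta(K)W^T}$.*

*(c) If $\|g^t\|\le G$ for all $t<T$, then $W^T\ge\frac\beta2(1+G^2)^{-3/2}\sum_{t=1}^{T-1}\|g^t+g^{t-1}\|^2$.*

*Proof.* Let $\mu$ be the measure on $(0,\infty]$ with $\mu((s,\infty])=\eta(s)$. Then $\int\min\{r,\rho\}\,d\mu(\rho)=\psi(r)$. Since $|V_\rho|\le2r\min\{r,\rho\}$, the integral $(V,F)=\int(V_\rho,F_\rho)\,d\mu$ exists and is a potential. Splitting it at $\rho=r$ gives
$$F(P,Q)=\eta(r)Q+\big(\psi(r)-r\eta(r)\big)\widehat{Q-P}.$$

Let $k(g)=\sqrt{1+\|g\|^2}$. This function is even and convex, so $\big(1-k(Q-P),\nabla k(Q-P)\big)$ is a potential. Its energy is nonnegative, because it vanishes on the diagonal. Adding $\beta$ times this potential to $(V,F)$ gives (TaperedGD). By Lemma 3, at $(P,Q)=(S^{T-1},S^T)$,
$$W^T\ge\int\Lambda_\rho\,d\mu.$$

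For (a), restrict this integral to $\rho>\|S^T\|$.

For (b), the scales $\rho\le K$ contribute at most $\int_{(0,K]}\rho\,d\mu\le\psi(K)$ to $\|F\|$. By Cauchy–Schwarz and $\|F_\rho\|^2\le\Lambda_\rho$, the other scales contribute at most $\sqrt{\eta(K)W^T}$. The damping term has norm at most $\beta$.

For (c), the damping potential contributes to $D^t$ the amount
$$\beta\big[k(-g^t)-k(g^{t-1})-\langle\nabla k(g^{t-1}),-g^t-g^{t-1}\rangle\big].$$
On the ball of radius $G$ we have $\nabla^2k\succeq(1+G^2)^{-3/2}I$. All other terms in Lemma 3 are nonnegative, so (c) follows. ∎

Part (b) is the source of stability. Gradient descent with step-size $\eta$ satisfies $\|x^T-x^0\|=\sqrt{\eta W^T}$. Up to an additive constant, (TaperedGD) is as cautious as gradient descent with step-size $\eta(K)$, for every $K$ at once.

**Theorem 6 (Bounded regret).** *For every taper and every $\beta\ge0$, (TaperedGD) guarantees the finite bound*
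$$R_\eta(s)=\sup_{r>0}\big(2sr-\eta(r)r^2\big).$$
*Moreover, let $R$ be a regret bound with $\inf_{s>0}R(s)/s^2>0$, and let $H=\liminf_{s\to\infty}R(s)/s^2\in(0,\infty]$. Then some taper satisfies $R_\eta\le R$ and $\eta(\infty)\le1/H$.*

*Proof.* The first claim follows from (1) and Lemma 5(a). The supremum is finite because $r\eta(r)\to\infty$. It is nonnegative because $\eta(r)r^2\le r\psi(r)\to0$ as $r\to0$.

For the second claim, let $h(s)=\inf_{s'\ge s}R(s')/s'^2$. This function is nondecreasing, is bounded away from zero and tends to $H$. Define
$$\eta(r)=\frac1{r^2}\sup_{s>0}\big(2rs-s^2h(s)\big)=\sup_{v>0}\big(2v-v^2h(vr)\big).$$
The second expression shows that $\eta$ is finite, positive and nonincreasing. The first shows that $r^2\eta(r)$ is convex, hence continuous, and that
$$r^2\eta(r)\ge2rs-R(s)\quad\text{for all }s\ge0.$$
This inequality gives both $r\eta(r)\to\infty$ and $R_\eta\le R$.

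Splitting the first supremum at $s=K$ gives $\eta(r)\le\max\{2K/r,\,1/h(K)\}$. Let $r\to\infty$ and then $K\to\infty$. ∎

For example, the taper $\eta(r)=1/\ln(e+r)$ tends to zero and gives regret $O(s^2\ln(2+s))$.

## 4 Bounded Orbits and Oscillation in Zero-Sum Games

We now let two such agents play each other. We first show that their strategies stay bounded, and then describe their long-run behavior.

### 4.1 Bounded Orbits

The total gain is limited by the size of the current strategies.

**Lemma 7.** *Suppose the agents' rules guarantee $R_1$ and $R_2$. For $0<\varepsilon<1$,*
$$(1-\varepsilon)(W_1^T+W_2^T)\le\varepsilon\sum_iR_i(\|x_i^0\|/\varepsilon)+\|A\|\big(\|x_1^0\|\|x_2^0\|+\|x_1^T\|\|x_2^T\|\big).$$

*Proof.* Apply (1) with $u=x^0-x^0/\varepsilon$. This gives $2\langle x^0,S^T\rangle\ge-\varepsilon W^T-\varepsilon R(\|x^0\|/\varepsilon)$, and hence
$$U^T\ge(1-\varepsilon)W^T-\varepsilon R(\|x^0\|/\varepsilon).$$
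Sum over the agents and use (2). ∎

**Theorem 8 (Bounded orbits).** *Suppose agent $i$ uses (TaperedGD) with taper $\eta_i$, and*
$$\sqrt{\eta_1(\infty)\eta_2(\infty)}\,\|A\|<2.$$
*Then $x_i^T$, $S_i^T$ and $W_i^T$ are bounded, from all initial strategies. In particular, if either taper tends to zero, this holds for every $A$.*

*Proof.* Choose $K$ such that $\theta=\frac12\sqrt{\eta_1(K)\eta_2(K)}\,\|A\|<1$. Let $W=W_1^T+W_2^T$. Both gains are nonnegative, so $\sqrt{W_1^TW_2^T}\le W/2$. Lemma 5(b) gives
$$\|A\|\|x_1^T\|\|x_2^T\|\le\theta W+C(1+\sqrt W),$$
with $C$ independent of $T$. Lemma 7 with $\varepsilon=(1-\theta)/2$ then gives
$$\tfrac{1-\theta}2\,W\le C'(1+\sqrt W),$$
with $C'$ independent of $T$. So the gains are bounded, and Lemma 5(b) bounds the strategies. Finally, (1) with $\|u-x^0\|=1$ gives $2\|S^T\|\le W^T+R_\eta(1)$. ∎

### 4.2 Oscillation Around an Equilibrium

Let $x_1^*$ and $x_2^*$ be the orthogonal projections of $x_1^0$ onto $\ker A^\intercal$ and of $x_2^0$ onto $\ker A$. They form the equilibrium nearest to the initial strategies.

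**Theorem 9.** *Under the hypotheses of Theorem 8,*
$$\Big\|\frac1T\sum_{t<T}x_i^t-x_i^*\Big\|=O(1/T).$$
*If both damping constants are positive, then also*
$$\sum_{t\ge0}\Big\|\frac{x_i^t+x_i^{t+1}}2-x_i^*\Big\|^2<\infty.$$

*Proof.* If $A=0$, nobody moves. Otherwise, note that $x_2^t-x_2^0$ is a linear combination of agent 2's gradients. So $x_2^t-x_2^*$ lies in the range of $A^\intercal$, on which $A$ is bounded below.

The first claim for agent 2 now follows because $S_1^T=A\sum_{t<T}(x_2^t-x_2^*)$ is bounded. For the second, the gradients and gains are bounded by Theorem 8. Lemma 5(c) therefore shows that
$$g_1^t+g_1^{t+1}=A(x_2^t+x_2^{t+1}-2x_2^*)$$
is square-summable. The same argument, with time shifted by one, applies to agent 1. ∎

With damping, then, each move is asymptotically a reflection through the equilibrium. No choice of rules removes this oscillation in all games.

**Proposition 10.** *Suppose the agents obey regret bounds $R_1,R_2$, and*
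$$\delta=-\langle x_1^0,Ax_2^0\rangle-R_1(\|x_1^0\|)-R_2(\|x_2^0\|)>0.$$
*Then $\|x_1^T-e_1\|\,\|x_2^T-e_2\|\ge\delta/\|A\|$ for every $T$ and every equilibrium $(e_1,e_2)$. The hypothesis holds for $A=[a]$ and $(x_1^0,x_2^0)=(1,-1)$ whenever $a>R_1(1)+R_2(1)$.*

*Proof.* By (3) with $u_1=u_2=0$, we have $\langle x_1^T-e_1,A(x_2^T-e_2)\rangle=\langle x_1^T,Ax_2^T\rangle\le-\delta$. ∎

## 5 Divergence Forced by Small Regret

The lower bounds in this section use only the regret inequalities along the realized play. They therefore apply even to agents who know the game and coordinate their moves. We work with scalar games $A=[a]$, $a>0$. Padding $A$ with zeros gives examples in every dimension.

### 5.1 Quadratic Regret

The following lemma will turn bounds on energy into bounds on growth.

**Lemma 11.** *Let $b,w,w'>0$, and let $v,v'\in\mathbb R^2$ satisfy*
$$v+v'=b\,(w,w'),\qquad\|v\|^2\le b\alpha w^2,\qquad\|v'\|^2\le b\alpha'w'^2.$$
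*Then $\alpha+\alpha'\ge b$.*

*Proof.* Necessarily $\alpha,\alpha'\ge0$. By the triangle and Cauchy–Schwarz inequalities,
$$b\sqrt{w^2+w'^2}\le\sqrt b\,\big(\sqrt\alpha\,w+\sqrt{\alpha'}\,w'\big)\le\sqrt{b(\alpha+\alpha')}\sqrt{w^2+w'^2}.\qquad∎$$

**Theorem 12 (Divergence).** *Let $\eta_1,\eta_2>0$ and $C\ge0$ be constants with $b=a\sqrt{\eta_1\eta_2}>2$. Let $\lambda>1$ solve $\lambda+1/\lambda=b$. Consider any play of $A=[a]$ such that*
$$\mathrm{Reg}_i^T(u)\le(u-x_i^0)^2/\eta_i+C\quad\text{for all }i,T,u.$$
*If*
$$E=\frac{(x_1^0)^2}{\eta_1}+\frac{(x_2^0)^2}{\eta_2}+ax_1^0x_2^0+2C<0,$$
*then there is $c>0$ such that $|x_i^t|\ge c\lambda^{2t}$ for both agents and all $t$.*

The condition $E<0$ is open, and it holds at $(x_1^0,x_2^0)=M(\sqrt{\eta_1},-\sqrt{\eta_2})$ for large $M$.

*Proof.* Dividing $x_i$ by $\sqrt{\eta_i}$, we may assume that $\eta_1=\eta_2=1$ and $a=b$.

Let $X_i^T=x_i^0+S_i^T$, which is the strategy gradient descent would play on the observed gradients. The regret bound at $u=X_i^T$ reads
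$$U_i^T\ge(X_i^T)^2-(x_i^0)^2-C.$$
Together with (2), this gives
$$(X_1^T)^2+(X_2^T)^2+bx_1^Tx_2^T\le E,\qquad(X_1^{T+1})^2+(X_2^T)^2-bx_1^{T+1}x_2^T\le E.$$

Merge the strategies into one sequence by setting $w_{2t}=(-1)^tx_1^t$ and $w_{2t+1}=(-1)^{t+1}x_2^t$. Define $z_n$ from $X_1,X_2$ in the same way. Then $z_0=w_0$ and $z_1=w_1$, and the two inequalities become
$$z_n^2+z_{n+1}^2\le bw_nw_{n+1}+E\qquad(n\ge0).\tag{5}$$
The identities $X_i^{t+1}-X_i^t=g_i^t$ become $z_{n-1}+z_{n+1}=bw_n$ for $n\ge1$. Hence
$$(z_{n-1},z_n)+(z_{n+1},z_{n+2})=b\,(w_n,w_{n+1})\qquad(n\ge1).\tag{6}$$

Since $E<0$, inequality (5) shows that the $w_n$ are nonzero and share one sign. Negating both sequences if necessary, we take them to be positive. Let $q_n=w_{n+1}/w_n$. By (5), Lemma 11 applies to (6) with $\alpha=1/q_{n-1}$ and $\alpha'=q_{n+1}$. Thus
$$q_{n+1}\ge b-1/q_{n-1}\qquad(n\ge1).\tag{7}$$

We next check that both initial ratios exceed $1/\lambda$. At $n=0$, (5) gives $1+q_0^2<bq_0$, so $1/\lambda<q_0<\lambda$. Consequently $z_2/w_1=b-1/q_0>1/\lambda$. At $n=1$, (5) then gives $bq_1>1+\lambda^{-2}=b/\lambda$.

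Choose $\theta\in(0,1)$ with $\theta\lambda+(1-\theta)/\lambda=\min\{q_0,q_1\}$, and put
$$m_k=\theta\lambda^k+(1-\theta)\lambda^{-k}.$$
Then $m_0=1$ and $m_{k+1}=bm_k-m_{k-1}$. The map $q\mapsto b-1/q$ is increasing on $(0,\infty)$, so induction in (7) gives
$$q_{2k},\ q_{2k+1}\ge m_{k+1}/m_k.$$
Multiplying these ratios yields $w_n\ge m_{\lfloor n/2\rfloor}m_{\lceil n/2\rceil}w_0\ge\theta^2\lambda^nw_0$. ∎

Under (AltGD) we have $z=w$, so $w_{n+1}=bw_n-w_{n-1}$ and $|x_i^t|=O(\lambda^{2t})$. The exponent in Theorem 12 is therefore exact. Combining the theorem with Section 4 determines the stability range.

**Corollary 13 (Exact threshold).** *Let $R_1,R_2$ be regret bounds with $\inf_{s>0}R_i(s)/s^2>0$ and $R_i(s)/s^2\to H_i\in(0,\infty]$ as $s\to\infty$. Then*
$$L(R_1,R_2)=2\sqrt{H_1H_2}.$$

*Proof.* Theorems 6 and 8 give $L\ge2\sqrt{H_1H_2}$. For the converse, suppose both limits are finite and $a>2\sqrt{H_1H_2}$. Choose constants $\eta_i<1/H_i$ with $a\sqrt{\eta_1\eta_2}>2$. Then $R_i(s)\le s^2/\eta_i+C$ for some $C$, and Theorem 12 gives unbounded play. ∎

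Below quadratic regret, the divergence is faster than any exponential.

**Corollary 14.** *If both regret bounds are $o(s^2)$ as $s\to\infty$, then for every $a>0$ there are initial strategies from which every play of $[a]$ obeying the bounds satisfies $|x_i^t|^{1/t}\to\infty$.*

*Proof.* For every constant $\eta>0$ there is $C$ with $R_i(s)\le s^2/\eta+C$. First take $\eta_1=\eta_2=3/a$ and initial strategies with $E<0$. The proof of Theorem 12 gives $w_n\to\infty$ and $q_n>1/3$.

Now keep the same play and take $\eta_1=\eta_2=b/a$ for an arbitrary $b>3$. This rescaling leaves the ratios $q_n$ unchanged. Relations (5) and (6) still hold, although the new $E$ may be positive. For large $n$, the right side of (5) is at most $2bw_nw_{n+1}$. Lemma 11 then gives $q_{n+1}\ge b/2-3$. Since $b$ is arbitrary, $q_n\to\infty$. ∎

The threshold also survives a moderate dependence on the size of the gradients. Let $G_i^T=\max_{t<T}|g_i^t|$, with $G_i^0=0$.

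**Proposition 15.** *Let $a\sqrt{\eta_1\eta_2}>2$, and let $f\ge0$ be nondecreasing with $f(G)=o(G^2)$ as $G\to\infty$. There are initial strategies from which every play of $[a]$ satisfying*
$$\mathrm{Reg}_i^T(u)\le(u-x_i^0)^2/\eta_i+f(G_i^T)\quad\text{for all }i,T,u$$
*diverges exponentially.*

*Proof.* Rescale and define $b,w,z,q$ as in Theorem 12. Since $b>2$, we can choose $\delta>0$ such that
$$\gamma=\min\Big\{\frac{1+(b-1)^2}b-\delta,\ \ b-1-2\delta\Big\}>1.$$
In the rescaled units, each additive term is at most $\delta G^2/(2b)+C$ for some $C$. Start from $w_0=w_1>0$, large enough that $E<0$. The gradients that enter the $n$-th inequality in (5) have sizes $b|w_k|$ with $1\le k\le n$. So that inequality is replaced by
$$z_n^2+z_{n+1}^2\le bw_nw_{n+1}+b\delta\max_{k\le n}w_k^2.$$

At $n=1$, we have $z_2=(b-1)w_1$, which gives $q_1\ge\gamma$. Now suppose that $n\ge1$ and $0<w_0\le\dots\le w_{n+1}$. Lemma 11 applies to (6) with $\alpha=1+\delta$ and $\alpha'=q_{n+1}+\delta$, so $q_{n+1}\ge\gamma$. By induction, $q_n\ge\gamma$ for all $n\ge1$. ∎

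### 5.2 Unequal Regret Exponents

Corollary 14 leaves open whether one agent can have subquadratic regret if the other accepts a weaker bound. To answer this, we need a rule for every exponent.

**Lemma 16.** *For each $p>1$ there is $c_p>0$ with the following property. For every $\kappa>0$, some rule guarantees $\kappa s^p$ and satisfies $W^T\ge c_p\kappa\|x^T-x^0\|^p$ against every opponent.*

*Proof.* Let $p'=p/(p-1)$. It suffices to find a potential with
$$\Lambda\ge c\|Q\|^{p'}\quad\text{and}\quad\Lambda\ge c\|F\|^p,\tag{8}$$
where $c>0$ depends only on $p$. Indeed, multiply such a potential by $\theta>0$. By Lemma 3 and (1), its rule guarantees
$$\sup_{r\ge0}\big(2sr-c\theta r^{p'}\big)=C_p\theta^{1-p}s^p$$
and satisfies $W^T\ge c\theta^{1-p}\|x^T-x^0\|^p$. We then choose $\theta$ with $C_p\theta^{1-p}=\kappa$.

For $p=2$, use the potential of gradient descent.

For $p>2$, use the taper $\eta(r)=r^{p'-2}$ with $\beta=0$. The proof of Lemma 5 gives $\Lambda\ge\|Q\|^{p'}$ and $\|F\|\le\psi(K)+\sqrt{\eta(K)\Lambda}$. Taking $K=\Lambda^{1/p'}$, or $K\to0$ if $\Lambda=0$, gives $\|F\|\le p\Lambda^{1/p}$.

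For $p<2$, define
$$\bar V_\rho(P,Q)=\langle P,Q\rangle+V_\rho(P,-Q),\qquad\bar F_\rho(P,Q)=Q+F_\rho(P,-Q).$$
This is a potential by Lemma 4; its symmetry uses $V_\rho(-P,-Q)=V_\rho(P,Q)$. It vanishes when $\rho>r=r(P,Q)$. When $\rho\le r$, writing $e=\widehat{P+Q}$, we have
$$\bar F_\rho=Q-\rho e,\qquad\bar\Lambda_\rho=\|Q\|^2+\rho^2-2\rho\langle e,Q\rangle\ge(\|Q\|-\rho)^2.$$
Integrate against $\rho^{p'-3}d\rho$, which is possible because $p'>2$. Since $\|Q\|\le r$, the resulting potential satisfies
$$\|F\|\le\frac{2r^{p'-1}}{p'-2},\qquad\Lambda\ge r^{p'}\min_{0\le y\le1}\int_0^1(y-\rho)^2\rho^{p'-3}\,d\rho.$$
The minimum is positive and $(p'-1)p=p'$, so (8) holds. ∎

**Theorem 17 (Regret exponents).** *Let $R_i(s)=\kappa_is^{p_i}$ with $\kappa_i>0$ and $p_i>1$. Put $\sigma=1/p_1+1/p_2$ and $\kappa=\kappa_1^{1/p_1}\kappa_2^{1/p_2}$.*

*(i) If $\sigma<1$, then $L(R_1,R_2)=\infty$. One pair of rules is bounded in every game and achieves, for fixed initial strategies,*
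$$\sup_t\|x_1^t\|\|x_2^t\|=O\big(\|A\|^{\sigma/(1-\sigma)}\big)\quad\text{as }\|A\|\to\infty.$$
*For some fixed initial strategies in scalar games, no rules with these guarantees improve this order.*

*(ii) If $\sigma=1$, then $c\kappa\le L(R_1,R_2)\le32\kappa$, where $c>0$ depends only on the exponents.*

*(iii) If $\sigma>1$, then $L(R_1,R_2)=0$.*

*Proof.* We begin with the positive claims. Use the rules of Lemma 16, and let $W=W_1^T+W_2^T$. Then
$$\|x_i^T\|\le\|x_i^0\|+\big(W/(c_{p_i}\kappa_i)\big)^{1/p_i}.$$
Lemma 7 with $\varepsilon=1/2$ gives
$$W\le C(1+\|A\|)\big(1+W^{1/p_1}+W^{1/p_2}\big)+\frac{\|A\|}{c\kappa}W^\sigma,$$
where $c=c_{p_1}^{1/p_1}c_{p_2}^{1/p_2}/2$ and $C$ is independent of $A$ and $T$.

If $\sigma=1$ and $\|A\|<c\kappa$, this bounds $W$. If $\sigma<1$, it gives $W=O\big((1+\|A\|)^{1/(1-\sigma)}\big)$. The estimate in (i) follows because $\|x_1^T\|\|x_2^T\|=O((1+W)^\sigma)$.

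For the negative claims, take $A=[a]$ and let $d_i(m)=(m/\kappa_i)^{1/p_i}$. Then $R_i(d_i(m))=m$ and $d_1(m)d_2(m)=m^\sigma/\kappa$. Suppose $m_0>0$ satisfies $am_0^{\sigma-1}\ge16\kappa$, and start from
$$(x_1^0,x_2^0)=\tfrac12\big(d_1(m_0),-d_2(m_0)\big).$$
Then $ax_1^0x_2^0\le-4m_0$. By (3) with $u_1=u_2=0$, we have $ax_1^Tx_2^T\le-2m_0$ for all $T$.

Suppose that $m=\frac12\sup_{T\ge1}a|x_1^Tx_2^T|$ is finite. Since $m\ge m_0$, both points $\pm d_i(m)/2$ lie within $d_i(m)$ of $x_i^0$. Use them as comparators in (3), with signs matching those of $S_i^T$. This gives
$$d_1(m)|S_1^T|+d_2(m)|S_2^T|\le4m$$
for $T\ge1$, and the same holds trivially for $T=0$.

For $T\ge1$ we have $ax_2^T=S_1^{T+1}-S_1^T$ and $-ax_1^T=S_2^T-S_2^{T-1}$. Therefore
$$a^2|x_1^Tx_2^T|\le\frac{64m^2}{d_1(m)d_2(m)}.$$
Taking the supremum over $T$ yields
$$am^{\sigma-1}\le32\kappa.\tag{9}$$

If $\sigma>1$, then for any $a>0$ a sufficiently large $m_0$ contradicts (9). If $\sigma=1$, any $a>32\kappa$ contradicts it. If $\sigma<1$, take $m_0=1$ and $a\ge16\kappa$. Then either the play is unbounded, or (9) gives
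$$\sup_T|x_1^Tx_2^T|\ge2m/a=\Omega\big(a^{\sigma/(1-\sigma)}\big).\qquad∎$$

## 6 Conclusion

The two main guarantees of alternating gradient descent are jointly optimal. No algorithms with its regret bound have a larger stability threshold, and in scalar games above the threshold none have a smaller worst-case growth exponent. This obstruction is specific to bounds that grow at most quadratically. An arbitrarily slowly growing extra factor allows bounded play in every unconstrained bilinear zero-sum game, although the orbits may then be large.

Several questions remain. We do not claim volume preservation or Poincaré recurrence for (TaperedGD), and we do not know whether recurrence in every game is compatible with finite regret. On the line $1/p_1+1/p_2=1$, we have the exact threshold only for $p_1=p_2=2$. Finally, our lower bounds do not cover guarantees that grow with the horizon or that depend on the gradients more strongly than in Proposition 15.
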